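# Isolated sites, sound waves and the onset of Debye's law: the lower spectral tail of random distance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Laplacian matrix of Poisson points in dimension $d\ge2$, with couplings $\exp[-(\text{distance}/\epsilon)^p]$. Amir, Oreg and Imry proposed a formula for its spectrum at low density. We prove matching lower and upper bounds for the whole lower tail of the cumulative eigenvalue distribution in the thermodynamic limit. With vanishing relative error, uniformly for $\epsilon$ bounded above, the tail is a sum of two terms. One counts isolated sites and the other is Debye's law. For exponential couplings and $\epsilon\to0$, the tail is at first the square of the proposed one, to logarithmic accuracy. Debye's law takes over only when $\log(1/\lambda)$ is of order $\epsilon^{-d/(d-1)}$, far beyond the expected scale $1/\epsilon$. For Gaussian couplings in the plane the tail exponent is $\min(\pi\epsilon^2,1)$. We also derive the long-time return probability.

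---

Matrices whose entries decay with the distance between random points describe hopping in disordered solids, relaxation in glasses and scalar vibrations. Amir, Oreg and Imry [1] studied the entries $e^{-|x-y|/\epsilon}$, with points of unit density and zero row sums. From a calculation of moments they proposed that, for small $\epsilon$, the fraction of eigenvalues of modulus at most $\lambda$ is

$$C_{\rm AOI}(\lambda)=\exp\left[-\tfrac12V_d\,\epsilon^d\log^d(2/\lambda)\right],\tag{1}$$

where $V_d$ is the volume of the unit ball. Their renormalization group assigns to a mode at $\lambda$ a cluster of about $1/C_{\rm AOI}$ points. They cautioned that Eq. (1) might fail at very small $\lambda$.

Later work argued, with numerical support, that the lowest eigenvalues obey Debye's law when $d\ge2$ [2,3]. Ref. [2] expected this law to set in near the percolation scale, where $\log(1/\lambda)$ is of order $1/\epsilon$. It also observed modes on isolated sites, and judged them negligible at low frequency unless the couplings decay faster than exponentially.

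The rigorous results closest to ours concern diffusivity or exponents. The associated walk is diffusive [4], and its mixing time has a transition when the power $p$ in the coupling equals $d$ [5]. On the lattice, competition between traps and diffusion fixes the exponent of the averaged return probability [6], and the Debye exponent is known for supercritical percolation [7]. We know of no earlier result for the present model that gives both contributions with their constants, uniformly in the density.

In this Letter we prove such a result, Eq. (4). Strong springs carry sound waves, weak springs hold isolated sites, and these two families of modes are almost orthogonal. This gives a lower bound, and we show that no other family contributes at the same order. The main difficulty is uniformity, since the contrast between springs diverges as $\epsilon\to0$. We handle it by adapting the coarse-graining strategy of Armstrong, Kuusi and Loher [8]. Three lemmas are proved in the Supplementary Material (SM).

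***Model and main result.—*** Fix $d\ge2$, $p>0$ and $\epsilon_0>0$. The *sites* form a Poisson process $\omega$ of unit intensity in $\mathbb R^d$. Two sites are joined by a spring of stiffness $K_{xy}=f(|x-y|)$, where $f(s)=e^{-(s/\epsilon)^p}$. The sites in a cube define a matrix $L$ through the energy

$$\langle u,Lu\rangle=\mathcal E(u)=\sum_{\{x,y\}}K_{xy}\,(u(x)-u(y))^2 .$$

For $p=1$ this is minus the matrix of [1]. Let $C(\lambda)$ be the mean number of eigenvalues in $[0,\lambda]$ per unit volume, in the limit of large cubes. The limit exists by subadditivity, because cutting springs can only raise the count.

The diffusion constant, or squared speed of sound, has the usual variational definition [4]:

$$D=\inf_\phi\ \tfrac12\,\mathbb E^0\sum_yK_{0y}\,[\,y_1+\phi(\omega-y)-\phi(\omega)\,]^2 .\tag{2}$$

Here $\phi$ is bounded and measurable, and under $\mathbb E^0$ a site is added at the origin. For $0<\lambda<1$ put

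$$t=\log(1/\lambda),\qquad r=\epsilon\,t^{1/p},\qquad \theta=\frac{dV_dr^d}{p\,t}.\tag{3}$$

Thus $r$ is the length of a spring of stiffness $\lambda$. Let $\gamma$ be Euler's constant.

**Theorem.** *As $r\to\infty$, uniformly in $0<\epsilon\le\epsilon_0$,*

$$C(\lambda)=(1+o(1))\,(C_{\rm iso}+C_{\rm D}),\qquad C_{\rm iso}=\frac{e^{-\gamma\theta}}{\Gamma(1+\theta)}\,e^{-V_dr^d},\qquad C_{\rm D}=\frac{V_d}{(2\pi)^d}\Big(\frac\lambda D\Big)^{d/2}.\tag{4}$$

*In the same limit $D=\lambda^{o(1)}$.*

The theorem covers $\lambda\to0$ at any fixed density, as well as joint limits with $\epsilon\to0$. In fact $r\to\infty$ is equivalent to $C(\lambda)\to0$: at a large fixed $r$ the parameter $\theta$ is bounded, so Eq. (4) bounds $C$ below, and $C$ is monotone.

***Separation of scales.—*** Fix a small $\zeta>0$, and then $\eta<4^{-d}/10$ with $\sqrt\eta\ll\zeta$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $d,p,\epsilon_0$. All estimates are asserted for $r$ large, given these tolerances. An event is *overwhelming* if, for every $k$, its complement eventually has probability below $\lambda^k$.

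A $\rho$-*path* is a self-avoiding sequence of sites with steps of length at most $\rho$. The corresponding components are $\rho$-*clusters*. Call a cube of side $s$ *full* if:

- each of its $4^d$ equal subcubes holds between $(1-\eta)(s/4)^d$ and $(1+\eta)(s/4)^d$ sites;
- its own sites contain an $R$-cluster, the *giant*, with at least $(1-\eta)s^d$ sites.

The giant misses at most $2\eta s^d$ sites. It therefore holds most of the sites of every subcube, and has diameter at least $s/2$. Its site nearest the centre is the *hub*.

Penrose and Pisztora [9] proved that, above the percolation threshold, the largest cluster in a large cube contains at least any given fraction less than one of $s^d$ times the percolation probability, except with probability $e^{-cs^{d-1}}$. The percolation probability tends to one as $R\to\infty$. We may thus fix a large $R=R(\eta)$ such that large cubes are full except with probability $e^{-c(\eta)s}$.

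With a small constant $\sigma=\sigma(d)$, chosen in the SM, set

$$r'=(1-\sigma)r,\qquad h=t^{2+2/p},\qquad H=h^{3d}/f(R).\tag{5}$$

Then $r\ll h$, and both $h$ and $H$ are $\lambda^{-o(1)}$. In contrast, $f(r')$, $\lambda/f(r')$ and $f(2r)/\lambda$ are fixed positive powers of $\lambda$.

Springs of length at most $r'$ are *strong*, and those with length in $(r',h]$ are *weak*. Their energies are $\mathcal E^s$ and $\mathcal E^w$. Divide space into *blocks* $hz+[0,h)^d$, and write $X(x)=z\in\mathbb Z^d$ for the block containing $x$.

**Lemma 1.** *With overwhelming probability a given block is* good, *meaning that:*

*(i) It and all blocks touching it are full. Its hub is joined to the hub of each face-adjacent block by an $R$-path inside the two blocks.*

*(ii) For every $\rho\in[R,r]$, each of its sites whose $\rho$-cluster has diameter at least $h/2$ is joined to its hub by a $\rho$-path inside the $3^d$ blocks centred on it.*

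We use paths through the Cauchy–Schwarz inequality. For a $\rho$-path of $k$ steps from $x$ to $y$,

$$(u(x)-u(y))^2\le k\,f(\rho)^{-1}\,\mathcal E_{\rm path}(u).\tag{6}$$

Call an $r'$-cluster, and its sites, *loose* if its diameter is less than $h/2$. A full block has at most $2\eta h^d$ loose sites. So if all blocks are full, $\psi$ is a function of the block, and $v$ is supported on loose sites, then

$$\|\psi\circ X+v\|^2=(1+O(\sqrt\eta))\,\big(h^d\|\psi\|^2+\|v\|^2\big).\tag{7}$$

A loose cluster is *small* if its diameter is at most $r/10$. A loose cluster $Y$ is *soft* in any of three cases:

- (a) it is not small;
- (b) it is small and within distance $2r$ of another small cluster;
- (c) it is small and the weak springs leaving it have total stiffness at most $(1+\zeta)\lambda|Y|$.

Let $S(x)=\sum_yK_{xy}$, and let $S$ be its value at a typical site.

**Lemma 2.** *If $\theta>2d^2/p$, then $C_{\rm iso}$ and the density of loose sites are $O(\lambda^d)$. If $\theta\le2d^2/p$, then $\mathbb P(S\le s\lambda)=(s^\theta+o(1))C_{\rm iso}$ for each fixed $s>0$. In the latter case, the sites in clusters of type (a), of type (b), or of type (c) with $|Y|\ge2$ have density $o(C_{\rm iso})$.*

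***Renormalization of the strong springs.—*** Define an auxiliary network as follows. Replace the sites of every block that is not full by one bare hub. Keep the strong springs between the sites of full blocks. Join the hubs of face-adjacent blocks by extra springs of stiffness $1/H$. The total stiffness touching any block is then $O(h^{2d})=o(H)$.

For $U\subset\mathbb Z^d$, let $\mathcal F_U$ be the energy of the springs of this network with both ends in blocks of $U$. If these blocks are good, Lemma 1(i) and Eq. (6) give

$$\mathcal E^s_U\le\mathcal F_U\le(1+o(1))\,\mathcal E^s_U .\tag{8}$$

Write $\bar u(z)$ for the value of $u$ at the hub of $z$, and $\nabla_i\bar u(z)=\bar u(z+e_i)-\bar u(z)$. For a lattice cube $U$ of side $\ell$, put $G_U(u)_i=|U|^{-1}\sum_{z,z+e_i\in U}\nabla_i\bar u(z)$. Define symmetric matrices $A_U,B_U$ by

$$\begin{aligned}\xi\cdot A_U\xi&=\min\big\{\mathcal F_U(w)/|U|:\ w=\xi\cdot X\text{ in the boundary blocks of }U\big\}+dH|\xi|^2/\ell,\\ \xi\cdot B_U\xi&=\max_u\big\{2\xi\cdot G_U(u)-\mathcal F_U(u)/|U|\big\}+dH|\xi|^2/\ell .\end{aligned}\tag{9}$$

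These are the renormalized stiffness and compliance. Let $w_U^i$ be a minimizer for $\xi=e_i$. By truncation we may take $|w^i_U-X_i|\le\ell$.

Let $U^+$ be $U$ with one more layer of blocks. For every $u$,

$$|G_U(u)|^2\le|B_U|\,\frac{\mathcal F_U(u)}{|U|},\qquad\Big|G_U(u)-\frac1{|U|}\sum_{z\in U}\nabla\bar u(z)\Big|^2\le\frac H\ell\,\frac{\mathcal F_{U^+}(u)}{|U|}.\tag{10}$$

The first bound follows by inserting multiples of $u$ in Eq. (9). The second is Cauchy–Schwarz on the extra springs leaving $U$.

**Lemma 3.** *There are a number $a\in[H^{-2},H^2]$ and an integer $M$ with $H^{20}\le M=\lambda^{-o(1)}$ such that a cube $U$ of side $M$ satisfies, with overwhelming probability,*

$$A_U\le(1+\eta)a,\qquad B_U\le(1+\eta)/a.\tag{11}$$

*Moreover $Dh^{d-2}=(1+O(\eta))\,a$.*

This proves $D=\lambda^{o(1)}$. Taking $\phi=0$ in Eq. (2) gives $D\lesssim1$, so errors $O(\lambda^d)$ are negligible against $C_{\rm D}$.

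***Derivation of the eigenvalue distribution.—*** Take a torus of $N^d$ blocks, where $N\in[\lambda^{-d},2\lambda^{-d}]$ is a multiple of $M$, and keep only strong and weak springs. Let $\mathcal N(\lambda)$ be its mean eigenvalue count per unit volume.

Cutting a large system into cubes of this size, and closing each into a torus, changes the matrix only on a fraction $O(1/N)$ of the sites. The discarded long springs have energy at most $2\sum_xS^>(x)u(x)^2$, where $S^>(x)$ is their stiffness at $x$. Since $\mathbb E^0S^>\lesssim e^{-ct^2}$, sites with $S^>>\lambda^2$ have density $O(\lambda^d)$. The min–max principle therefore gives

$$\mathcal N(\lambda-2\lambda^2)-O(\lambda^d)\le C(\lambda)\le\mathcal N(\lambda)+O(\lambda^d).\tag{12}$$

We may assume that all blocks are good and that all cubes of side $M$ satisfy Eq. (11). This event is overwhelming, so its complement contributes $O(\lambda^d)$ to every density below.

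Let $\Psi_s$ be the span of the Fourier modes of $(\mathbb Z/N\mathbb Z)^d$ on which $\nabla^*\nabla\le s\lambda h^2/D$. Counting lattice points gives, for fixed $s$,

$$\dim\Psi_s=(s^{d/2}+o(1))\,C_{\rm D}\,(Nh)^d.$$

*Lower bound.* Tile the torus by cubes $U$ of side $M$. Given $\psi\in\Psi_{1-\zeta}$, let $\xi_U$ be the mean of $\nabla\psi$ on $U$, and define on $U$

$$w=\psi\circ X+\sum_i\xi_{U,i}\,(w^i_U-X_i).$$

By Poincaré's inequality,

$$\sum_U\sum_{z\in U}|\nabla\psi-\xi_U|^2\lesssim M^2\|\nabla^2\psi\|^2\le\lambda^{1-o(1)}\|\nabla\psi\|^2 .$$

On $U$, the function $w$ is the minimizer for $\xi_U$ plus $(\psi-\xi_U\cdot z)\circ X$. These remainders, together with the strong springs between different cubes, cost $O(H/M+\lambda^{1-o(1)})\|\nabla\psi\|^2$. Lemma 3 then gives

$$\mathcal E^s(w)\le(1+O(\eta))\,a\|\nabla\psi\|^2\le(1+O(\eta))(1-\zeta)\,\lambda h^d\|\psi\|^2 .$$

Since $|w^i_U-X_i|\le M$, we also have

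$$\|w-\psi\circ X\|^2\le\lambda^{-o(1)}\|\nabla\psi\|^2=o(1)\|\psi\|^2,\qquad\mathcal E^w(w)\le\lambda^{-o(1)}f(r')\|\nabla\psi\|^2=o(\lambda)\|\psi\|^2 .$$

Next take the sites whose total stiffness on the torus is at most $(1-\zeta)\lambda$, and discard those within $2r$ of another such site. Call the remaining sites *traps*. They are loose and touch no strong spring. Springs between traps have stiffness at most $f(2r)$, so a function $v$ supported on traps satisfies $\mathcal E^w(v)\le(1-\zeta+o(1))\lambda\|v\|^2$.

The energy of $w+v$ is $\mathcal E^s(w)+\mathcal E^w(w+v)$. By Eq. (7), the linear map $(\psi,v)\mapsto w+v$ is injective, and on its range the Rayleigh quotient is at most

$$(1+O(\sqrt\eta))(1-\zeta)\lambda<\lambda-2\lambda^2.$$

By Lemma 2, traps have density at least $(1-O(\zeta))C_{\rm iso}-O(\lambda^d)$. Hence $C\ge(1-O(\zeta))(C_{\rm iso}+C_{\rm D})$.

*Upper bound.* Given $u$, let $\psi(z)$ be the mean of $\bar u$ over $z+[0,M)^d$, and let $v=u-\bar u\circ X$. Impose two sets of linear conditions: $\psi\perp\Psi_{1+\zeta}$, and $v=0$ on soft clusters. By Lemma 2 and the bound on $S^>$, their mean number per unit volume is at most $(1+O(\zeta))(C_{\rm iso}+C_{\rm D})$. It remains to show that they force the Rayleigh quotient above $\lambda$.

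Sum Eq. (10) over all cubes of side $M$, and use Eqs. (8) and (11):

$$(1+\zeta)\lambda h^d\|\psi\|^2\le Dh^{d-2}\|\nabla\psi\|^2\le(1+O(\eta))\,\mathcal E^s(u).\tag{13}$$

Let $v^*$ equal the mean of $v$ on each loose cluster, and zero elsewhere. We claim that, for some $c>0$,

$$\lambda\big(\|v-v^*\|^2+\|\nabla\bar u\|^2+\|\bar u-\psi\|^2\big)\le\lambda^{1-o(1)}f(r')^{-1}\mathcal E^s(u)\le\lambda^c\,\mathcal E^s(u).\tag{14}$$

Indeed, $\|\nabla\bar u\|^2\le H\mathcal F(u)$ and $\|\bar u-\psi\|\lesssim M\|\nabla\bar u\|$. For $v-v^*$, apply Eq. (6) inside each loose cluster, and along the paths of Lemma 1(ii) at all other sites.

Now let $Y$ be loose but not soft. Every other such cluster is farther than $2r$ from $Y$, so the springs to those clusters have total stiffness $o(\lambda)|Y|$. The remaining weak springs leaving $Y$ end at sites where $v^*=0$, and their total stiffness is at least $(1+\zeta/2)\lambda|Y|$. Scale them down until equality holds. Each then has stiffness at most $\lambda^{1-o(1)}$. Along such a spring, with $x\in Y$,

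$$u(x)-u(y)=v^*(x)+\big[(v-v^*)(x)-(v-v^*)(y)+\bar u(X(x))-\bar u(X(y))\big].$$

No spring is used twice, and each block touches $O(h^{2d})$ springs. Thus Eq. (14) controls the brackets, and

$$\mathcal E^w(u)\ge(1-\eta)(1+\zeta/2)\,\lambda\|v^*\|^2-o(1)\,\mathcal E^s(u).\tag{15}$$

Finally, $u$ differs from $\psi\circ X+v^*$ by terms controlled in Eq. (14). Equations (7), (13) and (15) give

$$\lambda\|u\|^2\le\frac{1+O(\sqrt\eta)}{1+\zeta/2}\,\big(\mathcal E^s(u)+\mathcal E^w(u)\big).$$

The prefactor is less than one. Hence $C\le(1+O(\zeta))(C_{\rm iso}+C_{\rm D})$. Since $\zeta$ is arbitrary, the theorem follows. ∎

***Physical implications.—*** *Onset of Debye's law.* Let $p=1$ and $\epsilon\to0$, and write $t=y\,t_\times$, where

$$t_\times=\Big(\frac d{2V_d\,\epsilon^d}\Big)^{1/(d-1)} .$$

Then $V_dr^d=\frac d2t_\times y^d$ and $\theta=\frac{d^2}2y^{d-1}$. For fixed $y>0$ we have $r\to\infty$, and the theorem gives

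$$\log\frac{C}{C_{\rm D}}=\frac d2\,t_\times\big[\max(y-y^d,0)+o(1)\big].\tag{16}$$

For $y>1$ it gives the stronger statement $C/C_{\rm D}\to1$. Debye's law therefore begins at $\log(1/\lambda)\sim t_\times$, which equals $1/(\pi\epsilon^2)$ in the plane. This is much larger than the scale $1/\epsilon$ expected in [2].

The excess over Debye's law, a boson peak in the cumulative count, is described by Eq. (16). Its right side is largest at $y=d^{-1/(d-1)}$. In the plane the excess there is a factor $\exp[(1+o(1))/(4\pi\epsilon^2)]$.

If $r\to\infty$ while $y$ stays below a constant less than one, then $C=C_{\rm AOI}^{\,2+o(1)}$. In this range the factor $\frac12$ in Eq. (1) must be removed. The correct exponent is that of the earlier pair approximation discussed in [1].

*Gaussian couplings.* For $d=p=2$ the parameter $\theta=\pi\epsilon^2$ is constant, and as $\lambda\to0$,

$$C(\lambda)\sim\frac{e^{-\gamma\theta}}{\Gamma(1+\theta)}\,\lambda^{\theta}+\frac\lambda{4\pi D}.\tag{17}$$

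The exponent is $\min(\pi\epsilon^2,1)$, in place of the value $\pi\epsilon^2/2$ proposed in the supplement of [1].

*Return probability.* The averaged return probability is $\hat P(T)=\int e^{-\mu T}dC(\mu)=\int_0^\infty e^{-s}C(s/T)\,ds$. With $r$ and $\theta$ evaluated at $\lambda=1/T$, in the limit of the theorem,

$$\hat P(T)=(1+o(1))\big[e^{-\gamma\theta-V_dr^d}+(4\pi DT)^{-d/2}\big].\tag{18}$$

To prove this, discard $s>\sqrt T$, which contributes at most $e^{-\sqrt T}$, and apply Eq. (4) to the rest. The Debye term integrates explicitly. Along sequences with $\theta\to\infty$, the other term is smaller than every power of $\lambda$. For bounded $\theta$, the ratio $C_{\rm iso}(s\lambda)/C_{\rm iso}(\lambda)$ is $s^\theta+o(1)$ and is bounded by a polynomial in $s$. Dominated convergence then cancels the factor $\Gamma(1+\theta)$.

*Weight of the modes.* Suppose that $r\to\infty$ and $C_{\rm D}=o(C_{\rm iso})$. The set $\mathcal T=\{x:S(x)\le\lambda\}$ then has density $(1+o(1))C(\lambda)$, that is, one site per mode. Let $u_k$ be orthonormal eigenvectors in a finite cube, with eigenvalues $\lambda_k$. Since $((\lambda-L)_+)_{xx}\ge\lambda-S(x)$,

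$$\sum_k(\lambda-\lambda_k)_+\sum_{x\notin\mathcal T}u_k(x)^2\le\operatorname{tr}(\lambda-L)_+-\sum_x(\lambda-S(x))_+ .$$

Per unit volume, the mean of the right side tends to $\int_0^\lambda[C(\mu)-\mathbb P(S\le\mu)]\,d\mu$. This is $o(\lambda C(\lambda))$ by the theorem and Lemma 2. Only a fraction $O(\zeta)$ of the modes below $\lambda$ lie above $(1-\zeta)\lambda$. Hence the modes below $\lambda$ place all but a fraction $o(1)$ of their mean total weight on $\mathcal T$.

In this regime the modes thus live on isolated sites, and not on the growing clusters of [1]. We do not exclude that one mode combines several distant isolated sites.

***Summary.—*** For $d\ge2$, Eq. (4) gives the whole lower tail of the cumulative spectrum with vanishing relative error, uniformly down to zero density. It fixes the onset of Debye's law and the size of the excess that precedes it. The only quantity not given in closed form is $D$. We have not addressed pointwise asymptotics of the density of states, or the localization of individual eigenvectors.

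---

## Supplementary Material

### 1. Geometry of the blocks

We first bound the size of empty regions. Let $Q$ be a cube of side $\ell\ge\rho\ge R$, and let $s\ge\rho$. The probability that $Q$ contains a connected set of diameter at least $s$, lying at distance at least $\rho/2$ from $\omega\cap Q$, is

$$\lesssim(\ell/\rho)^d\,e^{-c\rho^{d-1}s}.\tag{S1}$$

To see this, divide $Q$ into cubic cells of diameter between $\rho/8$ and $\rho/4$. The cells meeting the set are empty, and include a self-avoiding chain of $k=\lceil s/\rho\rceil$ touching cells. There are $\lesssim(\ell/\rho)^d3^{dk}$ chains, each empty with probability at most $e^{-c\rho^dk}$. This gives Eq. (S1), since $R$ is large.

*Proof of Lemma 1.* Let $Q$ be the union of the $3^d$ blocks centred on the given one. With overwhelming probability, all cubes of side $h$ in $Q$ with corners in $(h/2)\mathbb Z^d$ are full, and the event in Eq. (S1) fails for $\rho=R$ and $s=h/(4\sqrt d)$.

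Two such cubes offset by $h/2$ along an axis share a subcube. Both giants hold most of its sites, so they meet. This proves (i).

For (ii), suppose that $\omega\cap Q$ has two $\rho$-clusters of diameter at least $h/2$. Surround all its sites by open balls of radius slightly larger than $\rho/2$, so that the components of their union correspond to the clusters. The uncovered part of $Q$ separates the two clusters. A cube is unicoherent [10], so a single component $\Sigma$ of the uncovered part already separates them.

Now $\Sigma$ has diameter less than $h/(4\sqrt d)$, so it lies in a subcube of diameter $h/4$. The complement of this subcube in $Q$ is connected and meets both clusters, which is a contradiction. Thus only one $\rho$-cluster of $\omega\cap Q$ has diameter at least $h/2$, and it contains the hub.

Finally, take a site as in (ii). Either its cluster stays in $Q$, or a $\rho$-path from it travels at least $h-\rho\ge h/2$ before leaving $Q$. In both cases it lies in this unique cluster. ∎

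### 2. Calculation of the density of soft clusters

We prove Lemma 2. The cluster estimates refine Penrose's result that finite clusters at high density are typically single points [11].

*Single sites.* The event $S\le\lambda$ requires an empty ball of radius $r$, which has probability $e^{-V_dr^d}$. Independently, the numbers $y=\log(\lambda/K_{0x})$, for $|x|>r$, form a Poisson process on $(0,\infty)$ of intensity $\theta(1+y/t)^{d/p-1}$.

Along a sequence with $\theta\to\theta_0<\infty$, the Laplace transform of $\sum e^{-y}$ therefore tends to

$$\exp\Big[-\theta_0\int_0^1(1-e^{-qv})\,\frac{dv}v\Big].$$

For $\theta_0>0$ this is the generalized Dickman law. It has no atoms, and its density on $(0,1]$ is $e^{-\gamma\theta_0}v^{\theta_0-1}/\Gamma(\theta_0)$ [12]. For $\theta_0=0$ it is the point mass at zero. In both cases $\mathbb P(S\le\lambda)\sim C_{\rm iso}$. Replacing $\lambda$ by $s\lambda$ lowers $V_dr^d$ by $\theta\log s+o(1)$, which gives the factor $s^\theta$.

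*Very large clusters.* Take $\sigma<1/2$. Consider a finite $r'$-cluster of diameter $s$. The outer boundary of its $r'/2$-neighbourhood is connected [10], has diameter at least $s$, and stays at distance at least $r'/2$ from all sites. Sum Eq. (S1) over dyadic ranges of $s$. For a large constant $\kappa=\kappa(d)$, the sites in finite clusters with $s>\kappa r$ have density $O(e^{-2V_dr^d})$.

*Other clusters with at least two sites.* Let $x,x'$ realize the diameter $s\le\kappa r$. The cluster lies in the lens $\mathcal L=\bar B(x,s)\cap\bar B(x',s)$. For $r/2\le\rho\le r$,

$$\big|\,(B(x,\rho)\cup B(x',\rho))\setminus\mathcal L\,\big|\ge V_d\rho^d+c\,r^{d-1}s,\qquad c=c(d)>0.\tag{S2}$$

Indeed, the lens lies in the slab perpendicular to $x-x'$ between $x$ and $x'$. Outside the slab there are two half-balls. Inside it the volume is $\rho^dg(s/\rho)$, where $g$ is continuous and positive, and $g(y)\sim V_{d-1}y$ as $y\to0$. This uses $d\ge2$.

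Let $m$ be the number of sites in the lens, so that $m-2$ is Poisson with mean $O(s^d)$. The region in Eq. (S2) is empty for $\rho=r'$. By the Mecke formula for Poisson processes, the density of sites in clusters with diameter in $ds$ is

$$\lesssim s^{d-1}\,\mathbb E\big[m\,e^{-V_d\rho^d}\big]\,e^{-cr^{d-1}s}\,ds.\tag{S3}$$

Integrating over $r/10<s\le\kappa r$ gives $o(e^{-V_dr^d})$ if $\sigma$ is small enough. This settles type (a).

Integrating over all $s\le\kappa r$ and adding single sites shows that loose sites have density $O(e^{-V_dr'^d})=O(e^{-V_dr^d/2})$. Since $e^{-V_dr^d}=\lambda^{p\theta/d}$, this proves the claim for $\theta>2d^2/p$. From now on $\theta\le2d^2/p$, so $C_{\rm iso}$ is comparable to $e^{-V_dr^d}$.

In type (c), each weak spring leaving the cluster has stiffness at most $2m\lambda$. Conditioning on the lens, we may use Eq. (S3) with the radius defined by $f(\rho)=\min(f(r'),2m\lambda)$. On this range the derivative of $V_d\rho^d$ with respect to $\log(1/f(\rho))$ is $O(\theta)$. Hence $e^{-V_d\rho^d}\le(2m)^{O(1)}e^{-V_dr^d}$, and the density is

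$$\lesssim e^{-V_dr^d}\int_0^\infty s^{d-1}(1+s)^{O(1)}e^{-cr^{d-1}s}\,ds=o(e^{-V_dr^d}).$$

*Neighbouring clusters.* In type (b), take sites $x,y$ in the two clusters, so that $r'<|x-y|\le3r$. The shell between radii $r/10$ and $r'$ around $x$ is empty. So is the half of the same shell around $y$ that faces away from $x$. These regions are disjoint, and for small $\sigma$ their total volume is at least $\frac65V_dr^d$. The density of such sites $x$ is $\lesssim r^de^{-6V_dr^d/5}$. ∎

### 3. Solution for the renormalized stiffness

We prove Eq. (11). The use of a dual pair of subadditive quantities goes back to Armstrong and Smart [13]. The plan of selecting a scale where they barely change, and then comparing their optimizers, is that of [8,14]. Those works treat continuum coefficient fields, so we give a full proof for the network.

*Step 1: Subadditivity.* Affine test functions and the extra springs give $H^{-2}\le A_U,B_U\le H^2$. Let $w_U,u_U$ be optimizers in Eq. (9) for $\xi=e_1$.

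Partition $U$ into cubes $U'$ of sides $\ell'$. This cuts exactly $d(\sum\ell'^{\,d-1}-\ell^{d-1})$ lattice edges. Gluing the minimizers costs at most $H|\xi|^2$ per cut edge. In the maximum, a cut edge contributes at most $2\xi_i\nabla_i\bar u-H^{-1}(\nabla_i\bar u)^2\le H|\xi|^2$. The last terms in Eq. (9) absorb these errors exactly, so

$$|U|A_U\le\sum|U'|A_{U'},\qquad\sum\mathcal F_{U'}(w_U-w_{U'})\le\sum|U'|(A_{U'})_{11}-|U|(A_U)_{11}.\tag{S4}$$

The second inequality holds because a quadratic functional differs from its optimum by the energy of the deviation from the optimizer. Both inequalities also hold with $(B,u)$ in place of $(A,w)$.

*Step 2: Choice of scale.* We will choose constants in this order: $\nu$ small, $k$ large, $\delta$ small. Let $\tau$ denote any quantity that tends to zero when $r\to\infty$ and then $\delta\to0$, with $\nu$ and $k$ fixed.

For cubes of side $2^m$, cubic symmetry makes $\mathbb EA=a_m$ and $\mathbb EB=b_m$ scalar. Let $\alpha_m,\beta_m$ be the $L^{2d}(\mathbb P)$ norms of $|A|,|B|$. By Eq. (S4) all four sequences are nonincreasing.

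Let $n$ maximize $e^{\delta m}a_mb_m\alpha_m\beta_m$ over $0\le m\le\lceil(30+16/\delta)\log H\rceil$. The product of the four sequences lies in $[H^{-8},H^8]$. Hence $n\ge30\log H$, and $H^{20}\le2^n=\lambda^{-o(1)}$. Moreover,

$$a_n\le a_m\le e^{\delta(n-m)}a_n\qquad(m\le n),\tag{S5}$$

and likewise for $b,\alpha,\beta$. Put $a=a_n$ and $b=b_n$.

Disjoint cubes are independent. Equation (S4) and the Marcinkiewicz–Zygmund inequality thus give $\alpha_n\le a_{n-i}+O(2^{-id/2})\alpha_{n-i}$. Taking $i=\lceil\delta^{-1/2}\rceil$ and using Eq. (S5) yields $\alpha_n\le(1+\tau)a$.

For a cube $U'$ of side $2^m$ with $m=n-k$, we have $\mathbb E\operatorname{tr}(A_{U'}-a_m)^2\le d(\alpha_m^2-a_m^2)$. Therefore

$$\mathbb E|A_{U'}-a|^2\le\tau a^2.\tag{S6}$$

The same statements hold for $\beta$, $B$ and $b$. Our aim is now to show that $ab\le1+O(\nu)$.

*Step 3: Averaged gradients and currents.* Fix a cube $U$ of side $2^n$, and write $w=w_U$ and $u=u_U$. Then $\mathcal F_U(w)\le|U||A_U|$ and $\mathcal F_U(u)\le|U||B_U|$. Put $g=\nabla\bar u$.

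Route the current of $w$ in each spring along a shortest lattice path between the blocks of its ends. This defines a lattice field $j$ such that $\sum_z\nabla\chi\cdot j=\mathcal F_U(w,\chi\circ X)$ for every $\chi$. In particular, $j$ is divergence-free away from the boundary.

Let $g_m(z)$ and $j_m(z)$ be the averages over $U'=z+[0,2^m)^d$, for $m\le n-k$. Let $U^\circ$ consist of the points farther than $\nu2^n$ from the complement of $U$, and take $2^{-k}\ll\nu$. In Steps 3 and 4, write $\|F\|^2=|U|^{-1}\sum_{U^\circ}|F|^2$.

Put $J_{U'}(v)_i=\mathcal F_{U'}(v,X_i)/|U'|$. If $v$ is harmonic in the interior blocks of $U'$, we may replace $X_i$ here by $w^i_{U'}$. Cauchy–Schwarz then gives the first of the bounds

$$|J_{U'}(v)|^2\le|A_{U'}|\frac{\mathcal F_{U'}(v)}{|U'|},\qquad|j_m(z)-J_{U'}(w)|^2\lesssim\frac H{2^m}\,\frac{\mathcal F_{U'^+}(w)}{|U'|}.\tag{S7}$$

For the second, springs inside $U'$ contribute equally to both terms. The other contributing springs lie in $U'^+$ and have total stiffness at most $H2^{m(d-1)}$.

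Since $|A_{U'}|\ge H2^{-m}$, we obtain $|j_m(z)|^2\lesssim|A_{U'}|\mathcal F_{U'^+}(w)/|U'|$. Group the points $z$ by their class modulo $2^m$. Each class gives at most $2^{d(n-m)}$ disjoint cubes, so the maximum of $|A_{U'}|$ over a class has $L^{2d}$ norm at most $2^{(n-m)/2}\alpha_m$. Summing the energies in each class, and using Eq. (S5), gives the first of

$$\mathbb E\|j_m\|^2\lesssim2^{2(n-m)/3}a^2,\qquad\mathbb E\|g_m\|^2\lesssim2^{2(n-m)/3}b^2.\tag{S8}$$

The second follows in the same way from Eq. (10).

At $m=n-k$ we need more. Take all cubes of one class that lie in $U$, and complete them to a partition of $U$ by maximal dyadic cubes of the same grid. Those of side $2^i<2^m$ occupy a fraction $O(2^{i-n})$ of $U$. Put $\Theta=|U|^{-1}\sum\mathcal F_{U'}(w-w_{U'})$. Equations (S4) and (S5) give

$$\mathbb E\Theta\lesssim(2^{-k}+\tau)a,\qquad\mathbb E\Theta^2\lesssim a^2 .$$

Now decompose

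$$J_{U'}(w)=J_{U'}(w-w_{U'})+A_{U'}e_1-dH2^{-m}e_1.$$

By Eq. (S7), the squares of the first term, summed over the class with weights $|U'|/|U|$, total at most $\Theta\max|A_{U'}|$. By Eq. (S6), $\max|A_{U'}|\le a+Z$ with $\mathbb EZ^2\le\tau a^2$, because there are at most $2^{kd}$ cubes. Also $H2^{-m}=o(a)$. Averaging over classes gives the first of

$$\mathbb E\|j_{n-k}-ae_1\|^2\lesssim(2^{-k}+\tau)a^2,\qquad\mathbb E\|g_{n-k}-be_1\|^2\lesssim(2^{-k}+\tau)b^2.\tag{S9}$$

The second has the same proof, using Eq. (10) and $G_{U'}(u_{U'})=B_{U'}e_1-dH2^{-m}e_1$.

*Step 4: The product of gradient and current.* This step is a quantitative div–curl argument. Take a cutoff $0\le\varphi\le1$ that vanishes within $2\nu2^n$ of the complement of $U$, has mean $1-O(\nu)$ on $U$, and satisfies $|\nabla\varphi|\lesssim\nu^{-1}2^{-n}$. Define

$$I_m=|U|^{-1}\sum_z\varphi\,g_m\cdot j_m .$$

Then $I_{m+1}$ is the average, over $y,y'\in\{0,2^m\}^d$, of

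$$|U|^{-1}\sum_z\varphi(z-y')\,g_m(z+y-y')\cdot j_m(z).$$

Replacing $\varphi(z-y')$ by $\varphi(z)$ costs $O(\nu^{-1}2^{m-n})\|g_m\|\|j_m\|$.

Next, $g_m(\cdot+y-y')-g_m=\nabla\chi$, where $\chi$ is the difference of two translates of the averaged $\bar u$. Near the support of $\varphi$, the norm of $\chi$ is $O(2^m)\|g_m\|$. Since $\sum\nabla(\varphi\chi)\cdot j_m=0$, removing the shift from $g_m$ has a cost of the same order as before.

By Eq. (S8), $\mathbb E|I_{m+1}-I_m|\lesssim\nu^{-1}2^{-(n-m)/3}ab$. Sum over $m<n-k$ and use Eq. (S9). Taking $k$ large and then $\delta$ small, we find

$$\mathbb EI_0\ge(1-O(\nu))\,ab.\tag{S10}$$

*Step 5: Comparison with the energies.* Suppose that all blocks of $U$ are good. Call a $\rho$-cluster a *pond* if $R\le\rho\le r'$ and its diameter is less than $h/2$. Ponds are nested or disjoint.

Choose a representative site in each maximal pond. Let $\tilde\varphi(x)$ be the value of $\varphi\circ X$ at the representative of the maximal pond containing $x$, or at $x$ itself if there is no such pond. Put $v=u-\bar u\circ X$, and write $\Delta F=F(y)-F(x)$ along an oriented spring of stiffness $K$. The identity $\mathcal F_U(w,\tilde\varphi v)=0$ reads

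$$\sum K\tilde\varphi(y)\,\Delta w\,\Delta(\bar u\circ X)=\sum K\tilde\varphi(y)\,\Delta w\,\Delta u+\sum K\,v(x)\,\Delta w\,\Delta\tilde\varphi .$$

Let $W=(\mathcal F_U(w)\mathcal F_U(u))^{1/2}$. The first sum on the right is at most $W$. The left side differs from $|U|I_0$ only in the point at which $\varphi$ is evaluated. Since $\sum|\nabla\bar u|^2\le H\mathcal F_U(u)$, the difference is $O(\nu^{-1}2^{-n}H)W$.

In the last sum, extra springs do not contribute, because $v$ vanishes at hubs. Springs inside a pond do not contribute, because $\Delta\tilde\varphi=0$. For any other spring, put $\rho=\max(|x-y|,R)$. The $\rho$-cluster of $x$ contains $y$ and is not a pond. Lemma 1(ii) and Eq. (6) therefore bound $Kv(x)^2$ by $H$ times the energy of $u$ in the $3^d$ blocks around $x$. Each block touches $o(H)$ springs, so the last sum is also $O(\nu^{-1}2^{-n}H)W$.

Thus $I_0\le(1+o(1))(|A_U||B_U|)^{1/2}$ with overwhelming probability, while always $|I_0|\le H^{O(1)}$. Hence $\mathbb EI_0\le(1+\tau)\sqrt{ab}$. Together with Eq. (S10), this gives $ab\le1+O(\nu)$. Fix $\nu$ so that $ab\le1+\eta/3$.

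*Step 6: Concentration.* Let $M=2^n\lceil H^5\rceil$. By Eq. (S4), each of the two matrices of a cube of side $M$ is bounded by an average of at least $H^{10}$ independent matrices of norm at most $H^2$. Their means are $a$ and $b$ respectively, both at least $H^{-2}$. Hoeffding's inequality gives $A_U\le(1+\eta/3)a$ and $B_U\le(1+\eta/3)b$, except with probability $O(e^{-c\eta^2H^2})$. This proves Eq. (11). ∎

### 4. Identification of the diffusion constant

It remains to prove that $Dh^{d-2}=(1+O(\eta))a$. The quantity minimized in Eq. (2) is the mean energy per unit volume of $u(x)=x_1+\phi(\omega-x)$.

*Upper bound.* Tile space by cubes of $M^d$ blocks. Put $u=hw^1_U$ in each cube whose blocks are good and which satisfies Eq. (11). Put $u=hX_1$ elsewhere. Then $|u-x_1|\le2hM$. The mean energy per unit volume has four parts:

- strong springs inside the selected cubes give at most $(1+\eta)ah^{2-d}$;
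- strong springs between cubes give $O(H/M)h^{2-d}$;
- strong springs inside the other cubes give $O(\lambda)$, since selection is overwhelming;
- all longer springs give at most $\lambda^{-o(1)}f(r')$.

The last three are $o(ah^{2-d})$. Averaging $u-x_1$ over translations of the whole construction produces an admissible $\phi$, and by convexity does not raise the mean energy. Hence $D\le(1+O(\eta))ah^{2-d}$.

*Lower bound.* Let $u=x_1+\phi(\omega-x)$ have mean energy $E$ per unit volume. We need reference sites that are defined even in bad regions.

Let $Q_z^i$ be the cube of side $2^ih$ concentric with block $z$. Let $i(z)$ be the least $i\ge0$ such that $Q_z^i,Q_z^{i+1},\dots$ are all full, and let $y_z$ be the hub of $Q_z^{i(z)}$. For $i\ge1$ we have $\mathbb P(i(z)\ge i)\le e^{-c(\eta)2^ih}$. By stationarity, $\Delta_z=u(y_{z+e_1})-u(y_z)$ has mean $h$.

Put $i=\max(i(z),i(z+e_1))$. If a full cube lies inside a full cube of at most four times its side, then counting sites shows that their giants are nested. Both reference sites therefore lie in the giant of $Q_z^{i+2}$, and Eq. (6) gives

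$$\Delta_z^2\lesssim(2^ih)^df(R)^{-1}\,\mathcal E_{Q_z^{i+2}}(u).$$

Also $\mathbb E\,\mathcal E_Q(u)\le E|Q|$ for every fixed cube $Q$. Apply Cauchy–Schwarz for each value of $i$ and sum. For any overwhelming event $\mathcal G$, this gives $\mathbb E[\,|\Delta_z|\,;\mathcal G^c\,]\le\lambda\sqrt E$ for large $r$, uniformly in $\phi$.

Take a cube $U$ of side $M$. Let $\mathcal G$ be the event that $U$ satisfies Eq. (11) and that all its blocks are good and have $i(z)=0$. On this event $\Delta_z=\nabla_1\bar u(z)$. Average over the edges of $U$ in direction $e_1$, and use Eqs. (8), (10) and (11):

$$(1-1/M)\,h\le\mathbb E\big[\,|G_U(u)|\,;\mathcal G\,\big]+\lambda\sqrt E\le(1+O(\eta))\,\big(h^dE/a\big)^{1/2}.$$

Thus $E\ge(1-O(\eta))ah^{2-d}$ for every $\phi$. This completes the proof of Lemma 3. ∎
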